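\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\XORh}{\mathrm{XORh}}
\newcommand{\AG}{\mathcal{AG}}
\newcommand{\AGh}{\mathcal{AG}\mathrm{h}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\RR}{\mathbf{R}}

\title{Limits of the Finite Variant Property with auxiliary symbols, modulo AC and module theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most symbolic verifiers for security protocols accept an equational theory only if it has the \emph{Finite Variant Property (FVP)} modulo some base theory. A theory that lacks it might be repaired by adding symbols and equations, changing the normal forms or enlarging the base theory. Impossibility results for a fixed signature do not exclude this.

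We study all translations that preserve and reflect equality, into unsorted theories normalised by a strong reduction order or a convergent rewrite system. The base theory is any disjoint union of free, commutative and associative-commutative (AC) symbols and of module theories over finitely generated commutative rings, such as XOR with a homomorphism. In this setting, the theory of modules over a finitely generated ring $S$ can be given the FVP if and only if $S$ embeds in a module-finite algebra over the ring of the base theory. We also prove that none of these base theories suffices for encryption that is homomorphic over an AC operator under variable keys, for exponentiation that distributes over the group law, for Boolean algebras, or for associative concatenation.
\end{abstract}

\section{Introduction}

Symbolic verifiers such as ProVerif, Tamarin and Maude-NPA describe messages by terms and cryptographic primitives by equations. The range of primitives they accept is largely set by the \emph{finite variant property} (FVP) of Comon-Lundh and Delaune~\cite{CD}. A theory $E$ has the FVP modulo a base theory $B$ when finitely many rules, matched modulo $B$, describe the effect of each operation on normal forms. Unification modulo $E$ then reduces to unification modulo $B$~\cite{CD,ESM}.

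Whether a primitive has this property depends on how it is written. Abelian groups ($\AG$) lack it under their usual orientation, but have it under a rewrite system due to Lankford~\cite{Hullot,CD}. Cheval and Fontaine~\cite{CF} gave the modeller still more freedom. They normalise with a reduction order, so that no convergent system is needed. They allow base theories beyond AC, including Exclusive-Or and Abelian groups with a homomorphism ($\XORh$ and $\AGh$), and expect such bases to bring new theories within reach. They also show that homomorphic encryption has the FVP if ciphertexts are combined by a separate operator that obeys no other law.

This raises the question of which primitives can be given the FVP \emph{at all}, when one may choose the signature, the auxiliary equations, the order and the base theory.

The negative results we know of concern a fixed signature. Comon-Lundh and Delaune proved that $\XORh$ does not have the FVP modulo AC~\cite{CD}. The same failure for homomorphic encryption led Yang et al.\ to study approximations of it~\cite{Yang}, and for Diffie-Hellman groups it led Giampietro, Sasse and Basin to a dedicated procedure~\cite{GSB}. The FVP can also be refuted by showing that unification is undecidable, as for AC with a homomorphism~\cite{Narendran}, or infinitary, as for associativity~\cite{Plotkin}. These arguments do not carry over to larger signatures, because new symbols provide new normal forms and new unifiers.

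\subsubsection*{Our contributions}
We call a theory \emph{encodable modulo $B$} if it can be translated, with exactly the same equalities, into an unsorted theory that has the FVP modulo $B$. Normal forms may come from a strong reduction order, as in~\cite{CF}, or from a convergent rewrite system. The base $B$ is any disjoint union of free, commutative and AC symbols (with or without unit) and of module theories over finitely generated commutative rings. This covers AC, $\XOR$, $\AG$, $\XORh$ and $\AGh$.
\begin{itemize}
\item We classify the theories that consist of an Abelian group, finitely many endomorphisms and arbitrary equations. They are the module theories over finitely generated rings $S$. Such a theory is encodable modulo $B$ if and only if $S$ embeds in a module-finite algebra over the ring of $B$ (Theorem~\ref{th:main}).
\item Modulo AC, this means that the additive group of $S$ is finitely generated. Modulo XOR with $k$ commuting homomorphisms, and for commutative $S$ of characteristic $2$, it means that the Krull dimension of $S$ is at most $k$. Each further homomorphism in the base thus adds expressive power.
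\item No such base theory can encode a keyed homomorphism into an AC operator, unless the homomorphism satisfies a degenerate identity (Theorem~\ref{th:keyed}). In particular, the ciphertext operator of~\cite{CF} cannot be made AC.
\item No such base theory can encode concatenation, or a non-commutative variety of monoids or groups (Theorem~\ref{th:assoc}).
\end{itemize}
We use the correspondence between monoidal theories and semirings due to Baader and Nutt~\cite{Baader,Nutt}, and the replacement of alien subterms familiar from combination algorithms~\cite{SS,BS}. Our positive construction generalises the normal forms of Lankford's system.

\subsubsection*{Outline}
Section~\ref{sec:prelim} defines base theories and encodings. Section~\ref{sec:witness} turns rule applications into linear systems. Section~\ref{sec:twins} treats keyed homomorphisms and associativity, and Section~\ref{sec:modules} gives the classification. Section~\ref{sec:discussion} discusses an extension and the limitations. The appendix contains the remaining proofs.

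\section{Preliminaries}
\label{sec:prelim}

\subsection{Terms and equational theories}

Terms are built from a finite signature $\F$, variables, and a countably infinite set $\N$ of names. Equations contain no names, and all theories are assumed non-trivial. We write $\T_E$ for the algebra of ground terms modulo $E$. Any map $\varphi:\N\to\N$ induces an endomorphism $m\mapsto m\varphi$ of $\T_E$.

For a finitely generated semiring $S$, let $\Mod(S)$ be the theory of left $S$-semimodules. Its symbols are $+$, $0$ and one unary symbol for each generator of $S$. Thus $\Mod(\mathbb N)$ is AC with a unit (ACU), $\Mod(\mathbb Z)$ is $\AG$ and $\Mod(\mathbb F_2)$ is $\XOR$. Adding $k$ commuting homomorphisms gives
\begin{align*}
\XORh_k&=\Mod(\mathbb F_2[h_1,\dots,h_k]),\\
\AGh_k&=\Mod(\mathbb Z[h_1,\dots,h_k]).
\end{align*}

\subsection{Base theories}

\begin{definition}
A \emph{base theory} $B$ is given by a partition $\F=\F_0\cup\F_1\cup\dots\cup\F_p$. Each symbol of $\F_0$ is free or commutative. For $i\ge1$, the \emph{component} $\F_i$ is either a single AC symbol, in which case we put $R_i=\mathbb N$, or carries the theory $\Mod(R_i)$, where $R_i$ is $\mathbb N$ or a finitely generated commutative ring.

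We write $\RR=R_1\times\dots\times R_p$. The \emph{ring of $B$}, denoted $R_B\supseteq\RR$, is obtained by replacing each factor $\mathbb N$ with $\mathbb Z$.
\end{definition}

The elements of $\T_B$ are called \emph{values}. By the standard description of disjoint unions~\cite{SS,BS}, each value has exactly one of the following forms, unique up to commutativity:
\begin{itemize}
\item a name;
\item $f(\alpha_1,\dots,\alpha_n)$ with $f\in\F_0$;
\item an \emph{$i$-sum} $\sum_j r_j\alpha_j$, where $r_j\in R_i\setminus\{0\}$ and the $\alpha_j$ are distinct values that are not $i$-sums. The sum is not of the form $1\alpha$, and is non-empty if the component is AC.
\end{itemize}
The $\alpha_j$ are the \emph{children} of the value. Its \emph{nodes} are the value itself and, recursively, the nodes of its children. It \emph{contains} the names that are among its nodes.

We write $[\xi:\alpha]_i$ for the coefficient of $\alpha$ in $\xi$, where a value $\xi$ that is not an $i$-sum is read as $1\xi$. For $g\in\F_i$,
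\begin{equation}\label{eq:linear}
[g(\xi_1,\dots,\xi_n):\alpha]_i=g([\xi_1:\alpha]_i,\dots,[\xi_n:\alpha]_i).
\end{equation}

We will define maps $\Phi:\T_B\to\T_B$ by recursion on nodes. We say that $\Phi$ \emph{rebuilds} $\xi$ if $\Phi(\xi)$ is, in the three cases above, $\xi$, $f(\Phi(\alpha_1),\dots,\Phi(\alpha_n))$ or $\sum_jr_j\Phi(\alpha_j)$. Then, for every $i$,
\begin{equation}\label{eq:rebuild}
\Phi(\xi)=\textstyle\sum_\alpha[\xi:\alpha]_i\,\Phi(\alpha).
\end{equation}
Equation~\eqref{eq:rebuild} also holds, trivially, whenever $\xi$ is not an $i$-sum.

\subsection{Finite variant property}

Let $E\supseteq B$. The elements of $\T_E$ are called \emph{messages}. Each message $m$ has a \emph{normal form} $\nu(m)\in\T_B$, defined in one of two ways.
\begin{itemize}
\item[(O)] $\nu(m)$ is the value of a least term of $m$ for an \emph{$E_\downarrow$-strong} reduction order $>$, where $E_\downarrow\subseteq B$~\cite{CF}. Only ground terms matter here. On them, $>$ is a well-order of the $E_\downarrow$-classes that is closed under contexts and under order-preserving renamings of names.
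\item[(C)] All $R_i$ are $\mathbb N$, the theory $E$ is presented by a $B$-convergent rewrite system, and $\nu(m)$ is the irreducible value of $m$.
\end{itemize}
In case (O), names are well-ordered by $>$. In case (C), we fix any well-order on them. The least name is denoted $\bot$. The \emph{nodes of a message} are those of its normal form.

\begin{definition}\label{def:fvp}
$E$ has the \emph{FVP modulo $B$} if, for some $\nu$ as above, there is a finite set of name-free rules $f(\ell_1,\dots,\ell_n)\to r$, each valid in $E$, with the following property. For all $f\in\F$ and all messages $m_1,\dots,m_n$, some rule and some substitution $\sigma$ satisfy, in $\T_B$,
\[
\ell_j\sigma=\nu(m_j)\ \text{ for all } j,\qquad r\sigma=\nu(f(m_1,\dots,m_n)).
\]
\end{definition}

This holds whenever a rewrite theory with $E_{\mathcal A}=B$ mimics $E$~\cite[Definition~4]{CF}. It also follows from the FVP of~\cite{ESM}, by taking the variants of $f(x_1,\dots,x_n)$. Conversely, if unification modulo $B$ is finitary, composing the rules gives finite complete sets of variants for all terms. Note that the arguments are constrained as well as the result, as variant unification requires. See~\cite{CME} and~\cite[Theorem~4]{CF} for the relation with the version that constrains only the result.

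\begin{lemma}\label{lem:names}
Let $t$ be a ground term. Every name of $\nu(t)$ is $\bot$ or occurs in $t$. If a permutation $\rho$ of $\N$ fixes $\bot$ and is increasing on the names of $t$, then $\nu(t\rho)=\nu(t)\rho$.
\end{lemma}

\begin{proof}
In case (C), rewriting creates no names and commutes with permutations. In case (O), any other name in a least term could be replaced with $\bot$, giving a smaller term equal to $t$. So the least term is found among the terms over $\bot$ and the names of $t$, and $\rho$ preserves the order on these.
\end{proof}

\subsection{Encodings}

\begin{definition}
A \emph{translation} of a theory $V$ into $E$ consists of a name-free term $\hat f(x_1,\dots,x_n)$ for each symbol $f$ of $V$ and a name-free term $\iota(x)$. It maps a ground term $t$ to $\hat t$ by replacing each $f$ with $\hat f$ and each name $a$ with $\iota(a)$. It is an \emph{encoding} if, for all ground $s,t$,
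\[
s=_Vt\iff\hat s=_E\hat t .
\]
$V$ is \emph{encodable modulo $B$} if it has an encoding into a theory that has the FVP modulo $B$ extended with free symbols.
\end{definition}

Every conservative extension of $V$ gives an encoding. The notion is more liberal than that, since the laws of $V$ need only hold on translated terms. When an encoding is fixed, we omit the hats and $\iota$.

\section{Witnesses}
\label{sec:witness}

In this section, $E$ has the FVP modulo a base theory $B$. Constants may depend on $B$, $\nu$ and the rules.

\subsection{Locality}

Let $t(x_1,\dots,x_q)$ be a name-free term, and let $m_0=t(m_1,\dots,m_q)$ in $\T_E$. A \emph{witness} of this equality evaluates $t$ bottom-up, selecting for each occurrence of a symbol a rule and a substitution as in Definition~\ref{def:fvp}.

The \emph{skeleton} of the witness lists $\nu(m_1),\dots,\nu(m_q)$ and, for each selection, the values $u\sigma$ of all subterms $u$ of $\ell_1,\dots,\ell_n,r$. Its length is at most a constant $c(t)$. Each such subterm $u=g(u_1,\dots,u_k)$ gives a \emph{link} $u\sigma=g(u_1\sigma,\dots,u_k\sigma)$.

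\begin{lemma}\label{lem:sound}
If $\Phi:\T_B\to\T_B$ preserves all links, then
\[
\Phi(\nu(m_0))=_Et(\Phi(\nu(m_1)),\dots,\Phi(\nu(m_q))).
\]
\end{lemma}

\begin{proof}
For each selection, $\Phi(u\sigma)=u\sigma'$, where $x\sigma'=\Phi(x\sigma)$. The rule is valid under $\sigma'$. Conclude by induction on $t$.
\end{proof}

An operation therefore creates few nodes that contain names (proof in Appendix~\ref{app:local}).

\begin{lemma}[Locality]\label{lem:local}
Every node of $m_0$ that contains a name other than $\bot$ is in the skeleton or is a node of some $m_j$ with $j\ge1$.
\end{lemma}

\subsection{Wide nodes and profiles}

Fix a set of \emph{marked} names, not containing $\bot$. A value is \emph{wide} if it contains at least two marked names, and \emph{private to $a$} if $a$ is its only marked name. The \emph{width} of a message is the number of its wide nodes.

\begin{lemma}\label{lem:width}
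Let $V$ be encoded in $E$, and let $x*y$ be a term that is AC in $V$. If each of the ground terms $s_1,\dots,s_n$ of $V$ has at most one marked name, then $m=s_1*\dots*s_n$ has width at most $2c(x*y)$.
\end{lemma}

\begin{proof}
Colour the marked names red or blue uniformly at random. If both colours occur in the $s_j$, write $m=m'*m''$, where $m'$ has no blue name and $m''$ has no red name. By Lemmas~\ref{lem:names} and~\ref{lem:local}, at most $c(x*y)$ nodes of $m$ contain both colours. Each wide node does so with probability at least $1/2$. Take expectations.
\end{proof}

Most names of a long product must thus enter its normal form through a bounded number of sums. We now describe how they enter.

Let $M_i$ be the set of \emph{formal} $R_i$-linear combinations of values, and let $M=M_1\times\dots\times M_p$. Scalars of $\RR$ act on $M$, and so do maps on names. For each message $m$, enumerate its wide nodes $\beta_1,\dots,\beta_d$ once and for all. Let $Y$ be a set of marked names. Its \emph{profile} $v_m(Y)\in M^d$ has coordinates
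\[
v_m(Y)_{l,i}=\textstyle\sum_\alpha[\beta_l:\alpha]_i\,\alpha,
\]
where $\alpha$ ranges over the values private to a name of $Y$.

For $w\in M^d$, the message $m[Y\leftarrow w]$ is obtained by recomputing the wide nodes of $\nu(m)$ bottom-up. In each $i$-sum $\beta_l$, the summands private to a name of $Y$ are replaced with $w_{l,i}$. The result is defined unless an AC sum becomes empty. We have $m[Y\leftarrow v_m(Y)]=m$. We write $a$ for $\{a\}$.

A name $a$ is \emph{loose} in $m$ if neither $\nu(m)$ nor any child of a wide node headed in $\F_0$ is private to $a$. The number of names that are not loose is bounded in terms of the width.

\begin{lemma}\label{lem:sym}
Let the names of $Y$ be loose in $m$, and let $\varphi,\varphi':\N\to\N$ agree outside $Y$. If $w\varphi=w\varphi'$, then $m[Y\leftarrow w]\varphi=m[Y\leftarrow w]\varphi'$.
\end{lemma}

\begin{proof}
In the expression defining $m[Y\leftarrow w]$, the names of $Y$ occur only inside $w$.
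\end{proof}

\subsection{Exchanging profiles}

Consider a witness of $m_0=t(m_1,\dots,m_q)$. We declare its arguments to be either all \emph{live} or all \emph{frozen}. The result $m_0$ is always live.

The \emph{entries} of the witness are the skeleton followed by the wide nodes of each live message. A value is \emph{rigid} if it is a node of a frozen message or a non-wide node of a live one. A \emph{coordinate} is a pair $(\kappa,i)$ of an entry and a component. It is \emph{locked} if $\kappa$ is rigid or is not an $i$-sum.

The \emph{shape} of the witness records the selected rules, the widths of the live messages, which entries are equal and which coordinates are locked. For a given $t$ and a given bound on these widths, there are finitely many shapes.

\begin{definition}
A \emph{solution} assigns a vector $\gamma(\kappa)\in M$ to each entry, so that equal entries receive equal vectors and
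\[
\gamma(\kappa)_i=g(\gamma(\kappa_1)_i,\dots,\gamma(\kappa_k)_i)
\]
for each link $\kappa=g(\kappa_1,\dots,\kappa_k)$ with $g\in\F_i$, $i\ge1$. A \emph{column} is a solution that vanishes at all locked coordinates. We write $\gamma|_j$ for the restriction of $\gamma$ to the wide nodes of a live message $m_j$.
\end{definition}

Viewed as lists of vectors, solutions and columns depend only on the shape. They are closed under sums, scalars of $\RR$ and renamings.

Let $N_Y$ be the set of nodes of live messages that are private to a name of $Y$. The \emph{trace} of $Y$ is given by
\[
\tr_Y(\kappa)_i=\textstyle\sum_{\alpha\in N_Y}[\kappa:\alpha]_i\,\alpha .
\]
By~\eqref{eq:linear} it is a solution, and $\tr_Y|_j=v_{m_j}(Y)$ for live $m_j$.

A marked name is \emph{passive} unless it is the least marked name of some entry. If all names of $Y$ are passive, then no entry is private to one of them, so $\tr_Y$ is a column when the arguments are live.

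\begin{lemma}[Exchange]\label{lem:exchange}
Let $\gamma$ be a solution that agrees with $\tr_Y$ at all locked coordinates. Assume that all names of $Y$ are passive, or that $\gamma$ and $\tr_Y$ vanish at the same coordinates. Put $m_j'=m_j[Y\leftarrow\gamma|_j]$ if $m_j$ is live, and $m_j'=m_j$ otherwise. Then these messages are defined and $m_0'=t(m_1',\dots,m_q')$.
\end{lemma}

\begin{proof}
Define $\Phi$ recursively. If $(\xi,i)$ is an unlocked coordinate, put
\begin{equation}\label{eq:exchange}
\Phi(\xi)=\textstyle\sum_{\alpha\notin N_Y}[\xi:\alpha]_i\,\Phi(\alpha)+\gamma(\xi)_i ,
\end{equation}
evaluated in component $i$. Let $\Phi$ rebuild all other values.

No AC sum becomes empty. Indeed, if all children of such an entry $\xi$ lie in $N_Y$, then $Y$ has a name that is not passive and $\tr_Y(\xi)_i\neq0$. So $\gamma(\xi)_i\ne0$.

Rigid values are closed under taking children, so $\Phi$ fixes them. In particular it fixes $N_Y$. At a locked coordinate, \eqref{eq:rebuild} holds and $\gamma$ agrees with $\tr_Y$. Hence~\eqref{eq:exchange} holds at \emph{every} coordinate.

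Both terms on the right of~\eqref{eq:exchange} respect the links with $g\in\F_i$: the first by~\eqref{eq:linear}, the second because $\gamma$ is a solution. Links with $g\in\F_0$ are preserved because their left side is rebuilt. Finally, \eqref{eq:exchange} at the wide nodes shows that $\Phi(\nu(m_j))$ represents $m_j'$ for live $m_j$. Apply Lemma~\ref{lem:sound}.
\end{proof}

\section{Keyed homomorphisms and associativity}
\label{sec:twins}

\subsection{Twin names}

If many names enter a message of bounded width in similar ways, then two of them are interchangeable.

\begin{lemma}\label{lem:twins}
Let $E$ have the FVP modulo a base theory. For each name-free term $t$, integer $d$ and finite set $U$ of values, there is a number $N=N(t,d,U)$ with the following property, for any set of marked names.

Let $m$ have width at most $d$. Let $a_j=a_0\rho_j$, for $1\le j\le N$, be distinct marked names, where the $\rho_j$ are permutations of $\N$. Assume that for each $j$:
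\begin{enumerate}
\item $m=t(m_{j1},\dots,m_{jq})$, where all nodes of the arguments that contain $a_j$ lie in $U\rho_j$;
\item all nodes of $m$ private to $a_j$ lie in $U\rho_j$.
\end{enumerate}
Then, for some $a\neq b$ among $a_1,\dots,a_N$, the message $m\varphi$ is invariant under the transposition $\tau=(a\ b)$. Here $\varphi$ sends to $\bot$ the unmarked names in the nodes of $m$ private to $a$ or $b$, and fixes all other names.
\end{lemma}

\begin{proof}
For each $j$, take a witness with frozen arguments. Colour $j$ by:
\begin{itemize}
\item the shape of the witness and the set $N_{a_j}\rho_j^{-1}\subseteq U$;
\item the values of $\tr_{a_j}\rho_j^{-1}$ at the locked coordinates;
\item the set of coordinates where $\tr_{a_j}$ vanishes.
\end{itemize}
If the trace is non-zero at a locked coordinate $(\kappa,i)$, then $\kappa\in N_{a_j}$, or $\kappa$ is rigid and contains $a_j$. In both cases $\kappa\in U\rho_j$. So the number of colours is bounded in terms of $t,d,U$.

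For $N$ large, two loose names $a=a_j$ and $b=a_{j'}$ have the same colour. Let $\rho=\rho_{j'}^{-1}\rho_j$. Apply Lemma~\ref{lem:exchange} to the witness of $j$, using the solution $\tr_b\,\rho$ taken from the witness of $j'$. This gives
\[
m=m[a\leftarrow v_m(b)\rho]=m[\{a,b\}\leftarrow w],
\]
where $w=v_m(b)\rho+v_m(b)$.

Each coordinate of $w$ is a combination of pairs $\alpha\rho_j+\alpha\rho_{j'}$ with $\alpha\rho_j\in N_a$ and $\alpha\rho_{j'}\in N_b$. The values $\alpha\rho_j\varphi$ and $\alpha\rho_{j'}\varphi$ arise from $\alpha$ by sending $a_0$ to $a$, respectively $b$, and all other names to $\bot$. Hence $w\varphi\tau=w\varphi$, and Lemma~\ref{lem:sym} concludes.
\end{proof}

\subsection{Keyed homomorphisms}

\begin{theorem}\label{th:keyed}
Let $V$ have terms $x+y$, $x*y$ and $e(x,z)$ such that $*$ is AC in $V$ and
\[
e(x+y,z)=_Ve(x,z)*e(y,z).
\]
If $V$ is encodable modulo a base theory, then
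\begin{equation}\label{eq:degenerate}
e(a,k)*e(b,k')*w=_Ve(b,k)*e(a,k')*w
\end{equation}
for distinct names $a,b,k,k'$ and some product $w$ of terms $e(a'',k'')$ over names. The first arguments $a,b,a'',\dots$ are pairwise distinct and differ from all second arguments.
\end{theorem}

\begin{proof}
Let $t(x,z,y)=e(x,z)*y$ and $n=c(t)+1$. Let $P_1$ be a sum of a set $A_1\not\ni\bot$ of $n$ names, and let $U$ be its set of nodes. Put $d=2c(x*y)$, $N=N(t,d,U)$ and $q=nN$.

Take disjoint sets $A_j=A_1\rho_j$ for $j\le q$, where $\rho_j$ fixes $\bot$ and is increasing on $A_1$. Mark the names of these sets. Put $P_j=P_1\rho_j$, whose set of nodes is $U\rho_j$. With distinct unmarked names $k_j$, let
\[
m=\prod_{j\le q}e(P_j,k_j)=\prod_{j\le q}\ \prod_{a\in A_j}e(a,k_j).
\]
By Lemma~\ref{lem:width}, $m$ has width at most $d$.

For each $j$ we have $m=t(P_j,k_j,m_j)$, where $m_j$ has no name of $A_j$. Take a witness. Since $n>c(t)$, there is $a_j\in A_j$ such that no value of the skeleton is private to $a_j$. By locality, the nodes of $m$ private to $a_j$ are nodes of $P_j$.

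At least $N$ indices share the same name $a_j\rho_j^{-1}$, so Lemma~\ref{lem:twins} applies. The map $\varphi$ is the identity, since $\nu(P_j)$ has no unmarked name except possibly $\bot$. Hence $m$ is invariant under exchanging two names from different sets $A_j$. The encoding reflects equality, which gives~\eqref{eq:degenerate}.
\end{proof}

\begin{corollary}
None of the following theories, and none of their conservative extensions, is encodable modulo a base theory.
\begin{enumerate}
\item AC, $\XOR$ or $\AG$ with $e(x+y,z)=e(x,z)+e(y,z)$, with or without $\mathsf{dec}(e(x,z),z)=x$. Written multiplicatively, this is the Diffie-Hellman law $(xy)^z=x^zy^z$.
\item The same theories, with a second AC operator on the right-hand side of the first equation.
\item Any non-trivial variety of unital rings or semirings, such as Boolean rings or bounded distributive lattices.
\end{enumerate}
\end{corollary}

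\begin{proof}
For 1) and 2), interpret both operators as addition in an infinite field of suitable characteristic. Let $e(x,z)=\lambda(z)x$, with $\lambda$ non-constant and nowhere zero. Then~\eqref{eq:degenerate} fails. For 3), take $e(x,z)=xz$, set $a=k=1$ and set all other names to $0$. Then~\eqref{eq:degenerate} gives $1=0$.
\end{proof}

Boolean algebras are covered because they have the same term operations as Boolean rings. The hypothesis that $*$ is AC cannot be dropped: the theory $\mathrm{Enc}h_{\neq}$ of~\cite[Table~I]{CF} is the theory in 2) without that law, and it has the FVP modulo AC.

\subsection{Associativity}

\begin{theorem}\label{th:assoc}
Let $x\cdot y$ be a term that is associative in $V$. If $V$ is encodable modulo a base theory, then for some $i,j,k\ge0$,
\[
z^i\,x\,z^j\,y\,z^k=_Vz^i\,y\,z^j\,x\,z^k .
\]
\end{theorem}

\begin{proof}
Take names $\bot<a_1<a_2<\cdots$. For an interval $I$, let $P_I$ be the ordered product of the $a_j$ with $j\in I$. Let $m=\bot\cdot P_{[1,n]}\cdot\bot$, for an $n$ fixed below, and let $t(x,y,y')=y\cdot x\cdot y'$.

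For each $I\subseteq[1,n]$ we have $m=t(P_I,m',m'')$, where $m',m''$ contain no $a_j$ with $j\in I$. By locality there is a constant $c$, independent of $n$, such that:
\begin{enumerate}
\item[(a)] at most $c$ nodes of $m$ contain some $a_j$ with $j\in I$ and are not nodes of $P_I$;
\item[(b)] each $a_j$ is contained in at most $c$ nodes of $m$.
\end{enumerate}
For (b), take $I=\{j\}$, use Lemma~\ref{lem:names}, and enlarge $c$.

Put $s_0=1$. Given $s_l$, let $U_l$ be the set of nodes of all $P_I$ with $I\subseteq[1,s_l]$, and put
\[
N_l=N(t,c,U_l),\qquad s_{l+1}=(c+1)\,s_l\,(N_l+c).
\]
Let $n=s_{c+1}$. For each $l\le c+1$, cut $[1,n]$ into consecutive \emph{$l$-blocks} of length $s_l$.

Fix $j$. The \emph{level} of a node of $m$ containing $a_j$ is the least $l$ such that it is a node of $P_I$ for the $l$-block $I\ni j$, or $\infty$ if there is none. By (b), there is $l(j)\in\{0,\dots,c\}$ such that no such node has level $l(j)+1$.

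At least $n/(c+1)$ indices have the same $l(j)=l$. Among them, at least $s_{l+1}/((c+1)s_l)=N_l+c$ lie in one $(l+1)$-block $J$ and are congruent modulo $s_l$. Mark exactly the corresponding names. They lie in different $l$-blocks.

Consider a node of $m$ that contains a marked name $a_j$. If it is a node of $P_J$, then its level is at most $l$. It is then private to $a_j$ and lies in $U_l\rho_j$, where $\rho_j$ fixes $\bot$ and maps the names of the first $l$-block increasingly onto those of the $l$-block of $j$. By (a), at most $c$ other nodes contain a marked name.

So $m$ has width at most $c$, and at least $N_l$ marked names satisfy condition~2 of Lemma~\ref{lem:twins}. Condition~1 holds with $m=t(P_{\{j\}},m',m'')$. Apply that lemma, and then send all names except $a$ and $b$ to $\bot$. The encoding reflects the resulting equality, which is the stated identity with $a,b,\bot$ in place of $x,y,z$.
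\end{proof}

Plain associativity is therefore not encodable. Setting $z=1$ shows that an encodable variety of monoids or groups is commutative.

\section{Classifying module theories}
\label{sec:modules}

\subsection{The classification}

An algebra over a commutative ring is \emph{finite} if it is finitely generated as a module. It need not be commutative.

\begin{theorem}\label{th:main}
Let $B$ be a base theory and $S$ a non-zero finitely generated ring, not necessarily commutative. Then $\Mod(S)$ is encodable modulo $B$ if and only if $S$ embeds in a finite $R_B$-algebra.
\end{theorem}

\begin{corollary}
Assume that each component of $B$ is AC, ACU, $\AG$ or $\XOR$, and that at least one is not $\XOR$. For $S$ as above, $\Mod(S)$ is encodable modulo $B$ if and only if the additive group of $S$ is finitely generated.
\end{corollary}

\begin{proof}
The additive group of a finite $R_B$-algebra is finitely generated, and so are its subgroups. Conversely, $R_B$ acts on $S$ through one of its factors $\mathbb Z$.
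\end{proof}

Vector spaces over a finite field, XOR with a rotation of finite order and modules over $\mathbb Z[h]/(h^n+1)$ are thus encodable modulo AC. The theories $\XORh$, $\AGh$ and $\Mod(\mathbb Z[\frac12])$ are not. With Theorem~\ref{th:assoc}, a non-trivial variety of groups is encodable modulo some base theory exactly when it is Abelian.

\begin{corollary}\label{cor:dimension}
\begin{enumerate}
\item For a non-zero finitely generated commutative $\mathbb F_2$-algebra $S$, the theory $\Mod(S)$ is encodable modulo $\XORh_k$ if and only if $S$ has Krull dimension at most $k$.
\item If each factor of $R_B$ is generated as a ring by $k$ elements, then $\XORh_{k+1}$ and $\AGh_{k+1}$ are not encodable modulo $B$.
\item XOR with two unrelated homomorphisms is not encodable modulo any base theory.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix generators of $S$. Let $g(n)$ be the least number of generators of the additive group spanned by their products of length at most $n$.

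Suppose that $S$ lies in a finite $\mathbb Z[h_1,\dots,h_k]$-algebra. These products are then combinations of fixed module generators, with coefficients of degree $O(n)$. They lie in an Abelian group with $O(n^k)$ generators, so $g(n)=O(n^k)$.

In 1), $g(n)$ has order $n^{\dim S}$~\cite{Eisenbud}. In 2) it has order $n^{k+1}$, and in 3) it is at least $2^n$. This proves the negative claims. For the rest of 1), Noether normalisation~\cite{Eisenbud} makes $S$ finite over a polynomial ring in $\dim S$ variables.
\end{proof}

\begin{example}
Add to XOR a homomorphic encryption $\mathsf{enc}$ under one fixed key, with a two-sided inverse $\mathsf{dec}$. The ring is $S=\mathbb F_2[t,t^{-1}]$. It is infinite, so the theory is not encodable modulo AC, $\XOR$ or $\AG$.

It is encodable modulo $\XORh$. Take $h(x)=\mathsf{enc}(x)+\mathsf{dec}(x)$. Then $t^2=ht+1$, so $S$ is spanned by $1$ and $t$ over $\mathbb F_2[h]$. This confirms the expectation of~\cite{CF} that larger base theories reach new primitives. By Theorem~\ref{th:keyed}, the key cannot be made a variable.
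\end{example}

\subsection{Overview of the proof of Theorem~\ref{th:main}}

Sufficiency is proved in Appendix~\ref{app:construction}. We add one unary symbol $g_l$ for each module generator of the algebra, and choose an order whose least terms have the form $X_0+\sum_lg_l(X_l)$. The rules then come from generators of the solutions of a linear equation.

For necessity, we first show that a normal form stores the coefficient $r\in S$ of a typical name as a vector in a fixed module $R_B^D$. These vectors need not be additive in $r$, and they may vary with the message. We use compactness and the Hales--Jewett theorem to make them uniform enough. If their linear relations do not yield a faithful finitely generated module, Lemma~\ref{lem:exchange} derives a false equality.

\subsection{Good names}
\label{sec:good}

In this subsection, $S$ may be any finitely generated semiring. Fix an encoding of $\Mod(S)$ into a theory with the FVP modulo $B$, and mark all names except $\bot$. Let $G$ be the set of messages that encode combinations $\sum_ar_aa$ of marked names. By Lemma~\ref{lem:width}, their widths are at most some $d$. We pad all profiles with zeros to length $d$. From now on, the arguments of all witnesses are live.

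The \emph{type} of $x\in G$ is the set of shapes of all witnesses of equalities $x=x'+x''$ with $x',x''\in G$. There are finitely many types. For each $x$, we \emph{select} one such witness of each shape in its type. We define two subsets of $M^d$, which depend only on the type of $x$:
\begin{itemize}
\item $w\in W_x$ if \emph{every} shape in the type has a column $\gamma$ with $\gamma|_0=w$;
\item $z\in Z_x$ if \emph{some} shape in the type has a column $\delta$ with $\delta|_0=z$, $\delta|_1=0$ and $\delta|_2=0$.
\end{itemize}
Both contain $0$ and are closed under scalars and renamings. Moreover $W_x$ is closed under sums.

\begin{lemma}\label{lem:null}
Let the names of $Y$ be passive in all selected witnesses of $x$. Then $v_x(Y)\in W_x$, and for all $w\in W_x$ and $z\in Z_x$,
\[
x[Y\leftarrow w+z]=x[Y\leftarrow w].
\]
\end{lemma}

\begin{proof}
The traces of $Y$ give the first claim. For the second, take the selected witness $x=x'+x''$ whose shape provides $\delta$, and a column $\gamma$ of that shape with $\gamma|_0=w$. By Lemma~\ref{lem:exchange}, applied to $\gamma+\delta$ and to $\gamma$, both sides equal $x'[Y\leftarrow\gamma|_1]+x''[Y\leftarrow\gamma|_2]$.
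\end{proof}

Fix a marked name $a_0$, and write $u(a)$ for the result of exchanging $a_0$ and $a$ in $u$. Put $c=c(x+y)$. Let $U$ be the set of values $\alpha$ such that, for some $a$, the value $\alpha(a)$ is a node private to $a$ of a sum of $2c$ distinct marked names. By Lemma~\ref{lem:names}, $U$ is finite and its only names are $a_0$ and possibly $\bot$. We identify the vectors of $M^d$ supported on $U$ with $\RR^D\subseteq R_B^D$, where $D=d|U|$.

\begin{definition}
A marked name $a$ is \emph{good} in $x\in G$ if it is loose in $x$, it is passive in all selected witnesses of $x$, and all nodes of $x$ private to $a$ lie in $U(a)$.
\end{definition}

Good names are plentiful, and their profiles range over finite sets up to $Z_x$ (proofs in Appendix~\ref{app:modules}).

\begin{lemma}\label{lem:many}
Let $\mathcal L$ be a finite set of $S$-linear forms in $n$ variables, and let $K\in\mathbb N$. There are disjoint finite sets $A_1,\dots,A_n$ of marked names, with sums $P_1,\dots,P_n$, such that each $A_l$ has $K$ names that are good in $L(P_1,\dots,P_n)$ for every $L\in\mathcal L$.
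\end{lemma}

\begin{lemma}\label{lem:reference}
For each $r\in S$ there is a finite non-empty set $F_r\subseteq\RR^D$ with the following property. If $a$ is good in $x$ and has coefficient $r$ in $x$, then $v_x(a)=u(a)+z$ for some $u\in F_r\cap W_x$ and $z\in Z_x$.
\end{lemma}

\subsection{Proof of necessity}

Now let $S$ be a ring and write $R=R_B$. Assume that $\Mod(S)$ is encoded as above, but that $S$ embeds in no finite $R$-algebra.

\subsubsection{Certificates}
Let $R\langle S\rangle$ be the free $R$-module on symbols $[r]$ for $r\in S\setminus\{0\}$, and put $[0]=0$. Let $\Omega=R\otimes_{\mathbb Z}S$, and let $\pi:R\langle S\rangle\to\Omega$ be the linear surjection $[r]\mapsto1\otimes r$.

Consider the compact space $\mathcal V=\prod_{r\neq0}F_r$. Each $\chi\in\mathcal V$ extends to a linear map $\chi:R\langle S\rangle\to R^D$. Let $I$ be the left ideal of $\Omega$ generated by $\pi(\ker\chi)$. The $R$-module $\Omega/I$ is a quotient of $R\langle S\rangle/\ker\chi$, which embeds in $R^D$. Since $R$ is Noetherian, $\Omega/I$ is finitely generated and $\mathrm{End}_R(\Omega/I)$ is a finite $R$-algebra.

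By assumption, the action of $S$ on $\Omega/I$ is not faithful. So $1\otimes s\in I$ for some $s\ne0$. This means that
\begin{equation}\label{eq:cert}
1\otimes s=\textstyle\sum_{j=1}^ks_j\,\pi(n_j)
\end{equation}
for some $s_j\in S$ and $n_j\in\ker\chi$. Adding terms with $n_j=0$, we may assume $s_1=s_2=s_3=1$.

Call such data $(s,(s_j),(n_j))$ a \emph{certificate}. It \emph{covers} those $\chi'\in\mathcal V$ that vanish on all $n_j$. This condition involves finitely many coordinates, so it is open. By compactness, a finite set $\mathcal C$ of certificates covers $\mathcal V$.

For a certificate, put $\vec e=(s,0,\dots,0)\in S^k$ and
\[
H=\{\vec r\in S^k:\textstyle\sum_js_jr_j=0\}.
\]
The next lemma is proved in Appendix~\ref{app:modules}.

\begin{lemma}\label{lem:algebra}
There are finitely supported maps $\mu^+,\mu^-:H\to\RR$ such that, for all $j\le k$,
\[
n_j=[e_j]+\textstyle\sum_{\vec r}\mu^+(\vec r)[r_j]-\sum_{\vec r}\mu^-(\vec r)[r_j].
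\]
\end{lemma}

Fix such maps for each certificate of $\mathcal C$. Let $Q\subseteq S$ be a finite set containing $0$ and, for each certificate, the entries of $\vec e$ and of all tuples in the supports of $\mu^\pm$. Let $q$ be $|\mathcal C|$ times the largest length $k$ of a certificate.

\subsubsection{Choosing the messages}
We use the Hales--Jewett theorem~\cite{HJ}. For a finite alphabet $\Sigma$ and a finite number of colours, there is $n$ such that every colouring of $\Sigma^n$ has a monochromatic \emph{line}. A line is the set of words obtained from one word over $\Sigma\cup\{\star\}$, containing $\star$, by replacing every $\star$ with the same letter.

Let $\Sigma=Q^q$. Given sums $P_1,\dots,P_n$ of disjoint sets $A_1,\dots,A_n$ of marked names, a word $\omega\in\Sigma^n$ defines messages
\[
x_j(\omega)=\textstyle\sum_{l\le n}\omega_l(j)\,P_l\qquad(1\le j\le q).
\]
For each certificate of $\mathcal C$ and each sequence of $k$ distinct indices in $[1,q]$, fix a witness for the term $\sum_js_jy_j$ applied to the corresponding messages. Colour $\omega$ by the shapes of these witnesses and the types of all $x_j(\omega)$.

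The number of colours depends neither on $n$ nor on the $A_l$. So we first choose $n$ by the Hales--Jewett theorem. The total number of entries of all the witnesses, over all words, is then bounded independently of the $A_l$. By Lemma~\ref{lem:many}, we can choose the $A_l$ so that each has a name that is good in every $x_j(\omega)$ and passive in every one of these witnesses.

Take a monochromatic line, a position $l$ carrying $\star$, and such a name $a\in A_l$. On the line, $x_j(\omega)$ depends only on the $j$-th entry $r$ of the letter replacing $\star$. We denote it $x_j^r$. The coefficient of $a$ in $x_j^r$ is $r$. The type of $x_j^r$ does not depend on $r$, so we write $W_j$ and $Z_j$ for its two sets. By Lemma~\ref{lem:reference},
\begin{equation}\label{eq:profile}
v_{x_j^r}(a)=u_j^r(a)+z_j^r\qquad(r\in Q),
\end{equation}
with $u_j^r\in F_r\cap W_j$ and $z_j^r\in Z_j$ for $r\ne0$. For $r=0$ the profile is zero, and we take $u_j^0=z_j^0=0$.

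Extend each map $r\mapsto u_j^r$ on $Q\setminus\{0\}$ to some $\chi_j\in\mathcal V$. By the choice of $q$, one certificate, of length $k$, covers at least $k$ of the $\chi_j$. After renumbering, it covers $\chi_1,\dots,\chi_k$.

\subsubsection{A false equality}
Each $\vec r\in Q^k$, padded with zeros, is a letter. The corresponding word of the line provides a witness of
\[
y^{\vec r}=\textstyle\sum_{j\le k}s_j\,x_j^{r_j}.
\]
Let $\gamma_{\vec r}$ be the trace of $a$ in this witness. All the $\gamma_{\vec r}$ are columns of one shape. If $\vec r\in H$, then $a$ has coefficient $0$ in $y^{\vec r}$, so $\gamma_{\vec r}|_0=0$ by Lemma~\ref{lem:names}.

Let $b$ be a fresh marked name, $\tau=(a\ b)$ and
\[
\gamma=\gamma_{\vec e}+\textstyle\sum_{\vec r}\mu^+(\vec r)\,\gamma_{\vec r}+\sum_{\vec r}\mu^-(\vec r)\,\gamma_{\vec r}\,\tau .
\]
Write $y=y^{\vec e}$ and $x_j=x_j^{e_j}$. Then $\gamma$ is a column with $\gamma|_0=v_y(a)$. Lemma~\ref{lem:exchange}, applied to the witness for $\vec e$, gives
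\begin{equation}\label{eq:final}
y=\textstyle\sum_{j\le k}s_j\,x_j[a\leftarrow\gamma|_j].
\end{equation}

Expand $\gamma|_j$ using~\eqref{eq:profile}. Both $u_j^r(a)$ and $u_j^r(a)+z_j^r$ lie in $W_j$. So Lemma~\ref{lem:null} lets us delete the multiples of $z_j^r$ and $z_j^r\tau$ one at a time. We obtain
\[
x_j[a\leftarrow\gamma|_j]=x_j[a\leftarrow w_j^+(a)+w_j^-(b)],
\]
where
\[
w_j^+=u_j^{e_j}+\sum_{\vec r}\mu^+(\vec r)u_j^{r_j},\qquad
w_j^-=\sum_{\vec r}\mu^-(\vec r)u_j^{r_j}.
\]
By Lemma~\ref{lem:algebra}, $w_j^+-w_j^-=\chi_j(n_j)=0$.

The name $a$ is loose in $x_j$, and $b$ does not occur in $x_j$. By Lemma~\ref{lem:sym} with $Y=\{a,b\}$, every argument in~\eqref{eq:final} is invariant under $\tau$. Hence $y\tau=y$. But $a$ has coefficient $s\ne0$ in $y$, whereas $b$ has coefficient $0$. This contradicts the definition of an encoding. \hfill$\square$

\section{Discussion}
\label{sec:discussion}

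\subsubsection{Monoidal theories without inverses}
Section~\ref{sec:good} does not use subtraction in $S$. This settles two further standard theories: ACU with a homomorphism, $\Mod(\mathbb N[h])$, and its idempotent version $\Mod(\mathbb B[h])$, where $\mathbb B$ is the Boolean semiring.

\begin{proposition}
If each component of $B$ is AC, ACU, $\AG$ or $\XOR$, then $\Mod(\mathbb N[h])$ and $\Mod(\mathbb B[h])$ are not encodable modulo $B$.
\end{proposition}

\begin{proof}
Assume an encoding. The additive group of $R_B^D$ is finitely generated. So for some $n$, each tuple $(u_1,\dots,u_n)\in\prod_{l\le n}F_{h^l}$ satisfies a non-trivial integer relation $\sum_lk_lu_l=0$. There are finitely many tuples, so the $|k_l|$ can be bounded.

Apply Lemma~\ref{lem:many} to $x=\sum_lh^lP_l$ with $K$ large. By Lemma~\ref{lem:reference} and the pigeonhole principle, for some tuple there are, in each $A_l$, $|k_l|$ good names with profile in $u_l(a)+Z_x$. Let $Y$ be the set of these names and $w$ the sum of their vectors $u_l(a)$. By Lemma~\ref{lem:null}, $x=x[Y\leftarrow w]$.

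Take fresh names $b,b'$. Let $\varphi$ send the names of $Y$ with $k_l>0$ to $b$ and the other names of $Y$ to $b'$, and let $\varphi'$ do the opposite. Both fix all names outside $Y$. Then $w\varphi=w\varphi'$, so $x\varphi=x\varphi'$ by Lemma~\ref{lem:sym}. Comparing the coefficients of $b$ gives $\sum_{k_l>0}k_lh^l=\sum_{k_l<0}|k_l|h^l$, which is false in both semirings.
\end{proof}

\subsubsection{Limitations and future work}
Our results concern exact encodings. They do not restrict approximations such as those of~\cite{Yang}, translations tailored to one protocol, or procedures that avoid variants, such as~\cite{GSB}. Likewise, our positive construction concerns equalities only, and says nothing about an attacker who may apply the auxiliary symbols.

We do not treat order-sorted target theories, conditional rules, or base theories with a symbol that is only associative. For base theories with commuting homomorphisms, Corollary~\ref{cor:dimension} shows that extending the procedure of~\cite{CF} would add expressive power. An analogue of Theorem~\ref{th:main} for arbitrary semirings remains open.

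\appendices

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

\paragraph{Case (C)}
By induction on $t$, it suffices to treat one selected rule $f(\ell_1,\dots,\ell_n)\to r$. Since $r\sigma$ is irreducible, so is $r$. Hence $r$ is the normal form of the left-hand side, and each variable of $r$ occurs in some $\ell_j$.

A node of $r\sigma$ is the value of a subterm of $r$, or a proper node of $x\sigma$ for a variable $x$ of $r$. In the first case it is in the skeleton. In the second it is a node of some $\ell_j\sigma$, because coefficients in $\mathbb N$ do not cancel.

\paragraph{Case (O)}
Suppose that a node $\alpha$ of $m_0$ violates the statement. Let $\Phi$ send $\alpha$ to $\bot$ and rebuild all other values. As $\alpha$ is not in the skeleton, \eqref{eq:linear} and~\eqref{eq:rebuild} show that $\Phi$ preserves the links. It fixes $\nu(m_j)$ for $j\ge1$. By Lemma~\ref{lem:sound}, $\Phi(\nu(m_0))$ represents $m_0$. We show that this contradicts minimality.

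No ground term is smaller than one of its subterms, since $u>C[u]$ would start an infinite descent. Let $s$ be a shortest term among the least terms of $m_0$. Then no subterm of $s$ is $B$-equal to one of its own proper subterms.

Call an occurrence of a subterm a \emph{factor} unless its head and the symbol just above it belong to the same component. We claim that a factor headed in a component $\F_i$ denotes an $i$-sum. Such a factor is an $\F_i$-context applied to smaller factors, which by induction do not denote $i$-sums. Its value is a linear combination of their values. If that combination were not an $i$-sum, it would equal one of these values, which was just excluded.

It follows that every node of $\nu(m_0)$ is the value of a factor of $s$. Let $s'$ be obtained by replacing with $\bot$ all outermost factors of value $\alpha$. By induction on factors, $s'$ has value $\Phi(\nu(m_0))$. At least one factor is replaced. Each replaced factor contains a name greater than $\bot$, so it is itself greater than $\bot$. Hence $s>s'$ and $s=_Es'$, a contradiction. \hfill$\square$

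\section{Proofs of Section~\ref{sec:modules}}
\label{app:modules}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let each $A_l$ consist of $g$ groups of $2c$ names. The message $P_l$ is obtained from the sums of its groups by $g-1$ additions. By locality, all but at most $cg$ of its private nodes are nodes of these sums. So for at least $cg$ names $a\in A_l$, all nodes of $P_l$ private to $a$ lie in $U(a)$.

For $L\in\mathcal L$, a node of $L(P_1,\dots,P_n)$ private to $a\in A_l$ is a node of $P_l$ or lies in a skeleton of length at most $c(L)$. The number of names that are not loose in this message, or not passive in one of its selected witnesses, is also bounded. None of these bounds depends on $g$, so it suffices to take $g$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
There are finitely many types, so we fix one, with sets $W$ and $Z$. Consider the pairs $(x,a)$ where $x$ has this type and $a$ is good in $x$ with coefficient $r$. For each of them, $v_x(a)=u(a)$ for some $u\in\RR^D\cap W$.

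Suppose that no finite set of these vectors $u$ suffices. Then there is an infinite sequence of pairs $(x_n,a_n)$, with vectors $u_n$, such that $u_{n'}\notin u_n+Z$ whenever $n<n'$.

Write $x_n=ra_n+x_n'$, where $a_n$ does not occur in $x_n'$, and take a witness. Let $\gamma_n$ be the trace of $a_n$, with $a_n$ and $a_0$ exchanged. Let $U'$ be the finite set formed by $U$ and the nodes of the message $ra_0$. By Lemma~\ref{lem:names}, $N_{a_n}\subseteq U'(a_n)$, so the coordinates of $\gamma_n$ are supported on $U'$. If the trace is non-zero at a locked coordinate $(\kappa,i)$, then $\kappa\in N_{a_n}$. Hence the locked coordinates of the $\gamma_n$ take finitely many values.

Pass to a subsequence with constant shape and constant locked coordinates. By Dickson's lemma, every infinite sequence in $\mathbb N^k$ has a term that is componentwise at most some later term. So there are $n<n'$ such that $\delta=\gamma_{n'}-\gamma_n$ has non-negative coefficients in all components with $R_i=\mathbb N$.

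Then $\delta$ is a column of a shape in the type. The first argument has no wide node and the second does not contain the traced name, so $\delta|_1=0$ and $\delta|_2=0$. Thus $u_{n'}-u_n=\delta|_0\in Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
Let $L\subseteq R\langle S\rangle^k$ be spanned by the tuples $([r_1],\dots,[r_k])$ with $\vec r\in H$. Write $[r]_j$ for the tuple with $[r]$ at place $j$ and zeros elsewhere, and $\equiv$ for congruence modulo $L$.

Since $s_1=s_2=s_3=1$, we have $[r]_j\equiv-[-r]_{j'}$ for distinct $j,j'\le3$. Hence $[r]_1\equiv[r]_2\equiv[r]_3\equiv-[-r]_1$. For $j\ge2$ we get $[r]_j\equiv-[-s_jr]_1\equiv[s_jr]_1$. The tuple $(r,r',-r-r',0,\dots,0)\in H$ gives $[r+r']_1\equiv[r]_1+[r']_1$.

So $1\otimes r\mapsto[r]_1$ defines a linear map $\psi:\Omega\to R\langle S\rangle^k/L$, and the class of any tuple $(\xi_j)_j$ is $\psi(\sum_js_j\pi(\xi_j))$. By~\eqref{eq:cert}, $(n_j-[e_j])_j$ lies in $L$. Finally, every coefficient in $R$ is a difference of two elements of $\RR$.
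\end{proof}

\section{Proof of sufficiency in Theorem~\ref{th:main}}
\label{app:construction}

A finite $R_B$-algebra is a product $\Lambda_1\times\dots\times\Lambda_p$, where $\Lambda_i$ is finite over the $i$-th factor of $R_B$. Let $\phi=(\phi_1,\dots,\phi_p)$ be the embedding of $S$. If $\Lambda_i=0$, we replace it with that factor and keep $\phi_i=0$. We only use that $\phi$ is injective, additive and multiplicative.

Choose $\lambda_{i1},\dots,\lambda_{ie}$ such that every element of $\Lambda_i$ is an $R_i$-combination of them. When $R_i=\mathbb N$, take additive generators and their negatives.

\paragraph{The theory}
Add to $B$ the following free symbols: unary symbols $g_{il}$, a constant $0_i$ for each AC component, a $p$-ary tuple symbol and projections $\pr_i$. Let $\F_i'$ consist of $\F_i$, $0_i$ and the $g_{il}$.

The theory $E$ extends $B$ with $\pr_i(\langle x_1,\dots,x_p\rangle)=x_i$ and with the equations of $\Mod(\Lambda_i)$ on $\F_i'$. Here $g_{il}$ acts as $\lambda_{il}$, and the unary symbols of $\F_i$ act through $R_i\to\Lambda_i$.

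Messages of $E$ have the same description as values, with coefficients in $\Lambda_i$ and without nodes $\pr_i(\langle\dots\rangle)$. Indeed, these expressions form a model of $E$, and every ground term is $E$-equal to its evaluation in this model.

Translate $\Mod(S)$ by
\begin{align*}
\iota(x)&=\langle\phi_i(1)\,x\rangle_i,& x\mathbin{\hat+}y&=\langle\pr_i(x)+_i\pr_i(y)\rangle_i,\\
\hat0&=\langle0_i\rangle_i,&\hat s(x)&=\langle\phi_i(s)\,\pr_i(x)\rangle_i.
\end{align*}
The combination $\sum_ar_aa$ becomes $\langle\sum_a\phi_i(r_a)a\rangle_i$. As $\phi$ is injective, this is an encoding.

\paragraph{The order}
For a constant $C$, define the weight of a ground term by
\[
|s+_it|=|s|+|t|,\quad|h(t)|=2|t|,\quad|g_{il}(t)|=C|t|+1,
\]
where $h$ is any unary symbol of a component $\F_i$. For all other symbols, and for names, put $|f(t_1,\dots,t_n)|=1+\sum_j|t_j|$.

Compare ground terms by weight, and break ties with an AC-strong order. Rubio's order is one~\cite{Rubio}, \cite[Section~VII]{CF}. The result is an order as in (O), where $E_\downarrow$ consists of the AC laws of the symbols $+_i$.

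We now omit the index $i$ on symbols. Write each product $\lambda_{l'}\lambda_l$ as $\sum_nr_n\lambda_n$, and fix $\F_i$-terms for the non-zero multiples $r_nx$. Their weight is at most $K|x|$ for some $K\ge1$ independent of $C$. Take $C>eK$.

\paragraph{Least terms}
The following replacements are valid in $E$:
\begin{align*}
g_l(x)+g_l(y)&\to g_l(x+y),\\
h(g_l(x)+y)&\to g_l(h(x))+h(y),\\
g_{l'}(g_l(x)+y)&\to\textstyle\sum_ng_n(r_nx)+g_{l'}(y).
\end{align*}
So are the last two with $y$ omitted. We drop summands with $r_n=0$, and write $0$ if nothing remains. The first two replacements lower the weight by $1$. The third lowers it because $e(CK|x|+1)<C^2|x|+C$. So none of them applies, modulo AC, to a least term.

Proper subterms are lighter, so no subterm of a least term is $E$-equal to one of its own proper subterms. As in Appendix~\ref{app:local}, a factor headed in $\F_i'$ therefore denotes a $\Lambda_i$-sum, and any other factor denotes a message with the same head. Moreover, subterms of least terms are least.

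It follows that, for every message $m$ and every $i$,
\begin{equation}\label{eq:form}
\nu(m)=X_0+\textstyle\sum_{l\in L}g_l(X_l),\qquad X_l=\sum_\alpha r_{l\alpha}\,\nu(\alpha).
\end{equation}
Here $L\subseteq[1,e]$, $r_{l\alpha}\in R_i$, and $\alpha$ ranges over the messages that are not $\Lambda_i$-sums. If $m$ is such a message, then $L=\emptyset$ and $X_0=\nu(m)$. The coefficient of $\alpha$ in $m$ is $r_{0\alpha}+\sum_{l\in L}r_{l\alpha}\lambda_l$.

For an AC component, least terms contain neither $x+0$ nor $g_l(0)$. So $X_l$ is non-empty for $l\in L$, an empty $X_0$ is omitted, and the whole expression is $0$ if nothing remains.

\paragraph{The rules}
For a symbol $f$ outside all $\F_i'$, the rule $f(\vec x)\to f(\vec x)$ and the projection rules suffice.

Let $f\in\F_i'$, and fix the sets $L$ in~\eqref{eq:form} for its arguments and its result. There are finitely many choices. For each $\alpha$, collect the coefficients $r_{l\alpha}$ of the arguments and of the result in one vector over $R_i$. This vector satisfies a fixed homogeneous linear equation with values in $\Lambda_i$. It states that $f$ maps the coefficients of $\alpha$ in the arguments to its coefficient in the result.

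The solutions of this equation are generated over $R_i$ by finitely many vectors $b_1,\dots,b_N$. If $R_i$ is a ring, this holds because it is Noetherian. If $R_i=\mathbb N$, the difference of two comparable solutions is a solution. The minimal non-zero solutions then generate, and they are finitely many by Dickson's lemma.

Take variables $y_1,\dots,y_N$. In the arguments and in the result, replace each $X_l$ with $\sum_nb_n[X_l]\,y_n$, where $b_n[X_l]$ is the corresponding coordinate of $b_n$. This gives a rule for $f$. It is valid in $E$, since each $y_n$ has the same coefficient on both sides. For an AC component, we include one version of the rule for each set of variables deleted, omitting empty summands and writing $0$ for an empty expression.

Consider finally an application of $f$ with these sets $L$. Write the vector of each $\alpha$ as $\sum_nc_{n\alpha}b_n$, with all $c_{n\alpha}=0$ if that vector is zero. The substitution $y_n\mapsto\sum_\alpha c_{n\alpha}\nu(\alpha)$ produces the normal forms of the arguments and of the result. For an AC component, we use the version in which the variables with empty image are deleted. Hence $E$ satisfies Definition~\ref{def:fvp}. \hfill$\square$

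\end{document}
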